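# A Short Proof of Worst-Case Optimality for Monotone Private Perturbation, and a Corrected Pointwise Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A perturbation algorithm hides a value in $[0,1]$ by releasing a random response in $[0,1]$. The optimality theorem of Rastogi, Suciu and Welbourne makes two claims about the expected absolute error of the response, for every monotone, $\rho$-private algorithm. With $l=\frac{\sqrt\rho}{2(1+\sqrt\rho)}$, the error is at least $2l$ at some input, and at least $l$ at every input. Their argument uses discretization and linear programming duality.

We prove the first claim in full, with one chain of inequalities and one integral. The second claim is false as stated, for every $0<\rho<1$. We determine the exact lower bound at each input; its smallest value is $\frac{\rho}{2(1+\rho)}$. We also prove the bound $l$ under any one of three additional hypotheses: the output densities have equal peaks, the algorithm adds symmetric noise and truncates, or its worst-case error is optimal.

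## 1. INTRODUCTION

Conditional perturbation is a way to enforce an access control rule when the system is unsure whether the rule applies. Instead of granting or denying a request for a value $p$, the system returns a noisy version of $p$. A parameter $\rho$ limits what the response reveals. Rastogi, Suciu and Welbourne [8] introduced this approach for RFID data, together with an algorithm $A_{opt}$ whose density is a step function. Their main theorem says that $A_{opt}$ is optimal among monotone algorithms, those that favor responses close to $p$.

In this paper we give an elementary treatment of that theorem. Its worst-case half follows from a single observation: at one of the two inputs $0$ and $1$, the density of a monotone private algorithm varies by a factor of at most $1/\rho$. Its pointwise half cannot be proved as printed, because it has counterexamples. We replace that half by a sharp bound, and give conditions under which the original bound holds.

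## 2. THE SETTING

### 2.1 Definition of Privacy and Error

We fix $0<\rho\le 1$ and denote

$$s=\sqrt\rho,\qquad l=\frac{s}{2(1+s)}.$$

(For $\rho=0$ we have $l=0$, and both claims are trivial.) An algorithm $A$ is given by a probability density function (pdf) $f_p$ on $[0,1]$ for each input $p\in[0,1]$. The following notions are from [8].

**DEFINITION 2.1.** *$A$ is **$\rho$-private** if $f_p(r)\ge\rho f_q(r)$ for all $p,q,r\in[0,1]$. It is **monotone** if $f_p(r_1)\ge f_p(r_2)$ whenever $|r_1-p|\le|r_2-p|$. Its **error** at $p$ is*

$$\mathrm{err}_A(p)=\int_0^1|r-p|\,f_p(r)\,dr.$$

Two conventions deserve mention. Responses lie in $[0,1]$, which is the range of $A_{opt}$ and the domain discretized in the proof sketch of [8]. Error is measured on the response itself, as in Theorem 3.8 and Sec. 3.5 of [8]. If a separate estimator were allowed, the constant estimate $1/2$ would violate any positive pointwise bound.

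### 2.2 Step Algorithms

For $0<\sigma\le1$ let $w=\sigma/(1+\sigma)$. The *window* of $p$ is

$$W_p=\{r\in[0,1] : |r-p|\le c_p\},\qquad c_p=\max\{w/2,\ w-p,\ w-(1-p)\}.$$

This is the interval of length $w$ centered at $p$, shifted if necessary to fit in $[0,1]$. The *step algorithm* $B_\sigma$ has the pdf $g_p$ that equals $1/\sigma$ on $W_p$ and $\sigma$ elsewhere. We write $e_\sigma(p)$ for its error, and note that $e_\sigma(p)=e_\sigma(1-p)$.

The algorithm $A_{opt}$ of [8] is $B_s$, for which $w=2l$. The case $\sigma=s$ of the next statement is Theorem 3.8 of [8].

**THEOREM 2.2.** *$B_\sigma$ is monotone and $\sigma^2$-private, and $w/2\le e_\sigma(p)\le w$ for all $p$. Moreover, $e_\sigma(1/2)=w/2$ and $e_\sigma(0)=e_\sigma(1)=w$.*

**Proof** Monotonicity and privacy are immediate from the definition. Since $1/\sigma-\sigma=(1-\sigma)/w$, the response is uniform on $[0,1]$ with probability $\sigma$, and uniform on $W_p$ otherwise. Both intervals contain $p$.

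A uniform point in an interval of length $L$ containing $p$ has mean distance from $p$ between $L/4$ and $L/2$. The lower value is attained when $p$ is the midpoint, and the upper value when $p$ is an endpoint. The claims follow because the mean length is $\sigma+(1-\sigma)w=2w$. $\square$

### 2.3 Problem Statement

Theorem 3.9 of [8] makes two claims about every monotone, $\rho$-private algorithm $A$:

- **(W)** $\mathrm{err}_A(p)\ge 2l$ for some $p$.
- **(P)** $\mathrm{err}_A(p)\ge l$ for all $p$.

Our contributions are the following:

- We prove (W), with no added hypothesis, in Sec. 3.
- We refute (P) in Sec. 4.1, and find the exact pointwise bound in Sec. 4.2.
- We prove (P) under each of three additional hypotheses in Sec. 4.3.

All proofs are self-contained.

## 3. THE WORST-CASE BOUND

**THEOREM 3.1.** *Every monotone, $\rho$-private algorithm $A$ satisfies $\max\{\mathrm{err}_A(0),\mathrm{err}_A(1)\}\ge2l$.*

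**Proof** The reflection that replaces $f_p(r)$ by $f_{1-p}(1-r)$ preserves privacy and monotonicity, and exchanges the two errors. So we may assume $a:=f_0(0)\le f_1(1)$. By monotonicity and privacy, for every $r\in[0,1]$,

$$a\ \ge\ f_0(r)\ \ge\ f_0(1)\ \ge\ \rho f_1(1)\ \ge\ \rho a. \tag{1}$$

Let $c=2l=s/(1+s)$, so that $c^2=\rho(1-c)^2$. Using $f_0\le a$ on $[0,c]$ and $f_0\ge\rho a$ on $[c,1]$,

$$\mathrm{err}_A(0)-c=\int_0^1(r-c)f_0(r)\,dr\ \ge\ -a\,\frac{c^2}{2}+\rho a\,\frac{(1-c)^2}{2}=0. \tag{2}$$

$\square$

This proves (W). By Theorem 2.2, $A_{opt}$ attains the bound.

## 4. THE POINTWISE BOUND

### 4.1 A Counterexample

Privacy compares different inputs at the same response. It does not directly compare different responses at the same input. If most inputs produce uniform noise, the remaining ones can use densities as high as $1/\rho$ and as low as $\rho$. This is a wider range than $A_{opt}$ uses.

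**Example 4.1** Let $\rho=1/4$, so $l=1/6$. For $p\notin[3/8,5/8]$ let $f_p\equiv1$. For $p\in[3/8,5/8]$ let

$$f_p(r)=\begin{cases}4, & |r-p|\le 1/20,\\ 1, & 1/20<|r-p|\le 3/10,\\ 1/4, & \text{otherwise.}\end{cases}$$

The total mass is $\frac25+\frac12+\frac1{10}=1$, and the algorithm is monotone.

Privacy could fail only if $f_p(r)=4$ and $f_q(r)=1/4$ for some $p,q,r$. This requires $p,q\in[3/8,5/8]$ and $|p-q|>\frac3{10}-\frac1{20}=\frac14$, which is impossible.

Yet for every $p\in[3/8,5/8]$,

$$\mathrm{err}_A(p)=\frac4{400}+\Big(\frac9{100}-\frac1{400}\Big)+\frac14\Big(\frac14+\big(p-\tfrac12\big)^2-\frac9{100}\Big)<0.142<l.$$

Thus (P) fails on a whole interval of inputs.

### 4.2 The Exact Bound

The remaining results follow from one comparison with a step density.

**LEMMA 4.2.** *Let $0<\sigma\le 1$ and $m>0$. Let $f$ be a pdf on $[0,1]$ with $m\le f\le m/\sigma^2$ almost everywhere (a.e.). For $p\in[0,1]$ denote $E=\int_0^1|r-p|f(r)\,dr$. Then $E\ge\frac{\sigma}{2(1+\sigma)}$. If in addition $m\ge\sigma$, then $E\ge e_\sigma(p)$.*

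**Proof** The function $(m/\sigma)g_p$ equals $m/\sigma^2$ on $W_p$ and $m$ elsewhere. Hence

$$\big(|r-p|-c_p\big)\big(f(r)-(m/\sigma)g_p(r)\big)\ge0\quad\text{a.e.}$$

Integrating gives

$$E-c_p\ \ge\ \frac m\sigma\,\big(e_\sigma(p)-c_p\big).$$

Since $c_p\ge w/2$, both claims follow once we show $e_\sigma(p)\ge c_p$. If $c_p=w/2$, this is Theorem 2.2. Otherwise, by symmetry we may assume $p<w/2$. Then $g_p=g_0$, so

$$e_\sigma(p)\ge\int_0^1(r-p)g_0(r)\,dr=w-p=c_p.\qquad\square$$

**THEOREM 4.3.** *For each $p\in[0,1]$, the minimum of $\mathrm{err}_A(p)$ over all monotone, $\rho$-private algorithms $A$ is $e_\rho(p)$. In particular, every such algorithm has error at least $\frac{\rho}{2(1+\rho)}$ at every input, and some such algorithm attains this value at $p=1/2$.*

**Proof** As before, assume $a=f_0(0)\le f_1(1)$. Since $a$ is the maximum of a pdf on $[0,1]$, we have $a\ge1$. By monotonicity, each $f_p$ takes its minimum at $0$ or at $1$. Together with privacy, this gives for all $p,r$:

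$$\rho a\ \le\ \min\{f_p(0),f_p(1)\}\ \le\ f_p(r)\ \le\ f_0(r)/\rho\ \le\ a/\rho. \tag{3}$$

Lemma 4.2, with $\sigma=\rho$ and $m=\rho a\ge\rho$, yields $\mathrm{err}_A(p)\ge e_\rho(p)$.

For equality at a given $p$, run $B_\rho$ on input $p$ and return uniform noise on every other input. This algorithm is monotone. It is $\rho$-private because one density takes values in $\{\rho,1/\rho\}$ and all the others equal $1$. The last sentence of the theorem follows from Theorem 2.2. $\square$

For $0<\rho<1$ we have $\rho<\sqrt\rho$, hence $\frac{\rho}{2(1+\rho)}<l$. So (P) is false for every such $\rho$.

### 4.3 When the Original Bound Holds

We consider three hypotheses, all satisfied by $A_{opt}$. The second describes the form in which $A_{opt}$ is presented in [8].

**THEOREM 4.4.** *Let $A$ be monotone and $\rho$-private. Then $\mathrm{err}_A(p)\ge l$ for all $p$, provided that one of the following holds:*

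- ***(a) Equal peaks.** The value $f_p(p)$ does not depend on $p$.*
- ***(b) Truncated symmetric noise.** For a fixed $b\in[0,1/2]$ and a fixed noise pdf $h(|x|)$, the algorithm adds noise to $\bar p=\min(\max(p,b),1-b)$ and conditions on the result lying in $[0,1]$. That is, $f_p(r)=h(|r-\bar p|)/Z_p$, where $Z_p$ normalizes.*
- ***(c) Optimal worst case.** Both $\mathrm{err}_A(0)$ and $\mathrm{err}_A(1)$ are at most $2l$.*

*In case (c), moreover, $\mathrm{err}_A(p)\ge\mathrm{err}_{A_{opt}}(p)$ for all $p$.*

**Proof** By Lemma 4.2 with $\sigma=s$, it suffices to show that each $f_p$ lies a.e. in some interval $[m,m/\rho]$ with $m>0$. For the last claim we need $m=s$.

**Case (a):** Let $H$ be the common peak. Then $\rho H=\rho f_r(r)\le f_p(r)\le f_p(p)=H$.

**Case (b):** By symmetry $f_0(0)=f_1(1)$, so (1) holds. For $0\le x\le1-b$ it gives

$$h(x)=Z_0f_0(b+x)\in[\rho aZ_0,\ aZ_0].$$

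Since $|r-\bar p|\le1-b$ for all $r\in[0,1]$, we can take $m=\rho aZ_0/Z_p$.

**Case (c):** Assume again $a=f_0(0)\le f_1(1)$, and let $c=2l$. Equality must hold in (2), so $f_0=a$ a.e. on $[0,c]$ and $f_0=\rho a$ a.e. on $[c,1]$. The total mass is $a(c+\rho(1-c))=as$, hence $a=1/s$. Thus $f_0=s$ a.e. on $[c,1]$.

Monotonicity now gives $f_0(1)\le s$, and privacy gives $f_1(1)\le s/\rho=a$. So $f_1(1)=f_0(0)$, and the same reasoning applies to the reflected algorithm. It shows that $f_1=s$ a.e. on $[0,1-c]$.

As $c\le1/2$, the intervals $[c,1]$ and $[0,1-c]$ cover $[0,1]$. Therefore $f_p\le\min(f_0,f_1)/\rho\le s/\rho$ a.e. Finally, (3) gives $f_p\ge\rho a=s$. $\square$

### 4.4 Discussion

**The sense in which $A_{opt}$ is optimal** Theorems 3.1 and 4.4(c) preserve the design conclusion of [8]. No monotone, $\rho$-private algorithm has a smaller worst-case error than $A_{opt}$. Any such algorithm that improves on $A_{opt}$ at even one input has a strictly larger worst-case error. The soundness theorem of [8] (Theorem 5.13) uses only the privacy of $A_{opt}$, so our counterexample does not affect it.

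**Real-valued responses** Theorem 3.1 also holds if responses range over $\mathbb R$ and Definition 2.1 is imposed on all of $\mathbb R$. The chain (1) is unchanged for $r\in[0,1]$, and monotonicity makes $f_0$ even. Hence $\mathrm{err}_A(0)-c\ge2\int_0^1(r-c)f_0(r)\,dr\ge0$.

## 5. RELATED WORK

The definitions, the algorithm $A_{opt}$ and the bound (W) are due to Rastogi, Suciu and Welbourne [8]. Their proof sketch restricts the problem to $n$ grid points, formulates a linear program, appeals to a dual feasible solution, and lets $n\to\infty$. We have not seen their technical report, so we cannot say whether its linear program includes an assumption such as those of Theorem 4.4. We know of no earlier correction to (P).

The notion of $\rho$-privacy comes from amplification [3], and is now usually called $\varepsilon$-local differential privacy, with $\rho=e^{-\varepsilon}$. Step densities appear in the staircase mechanism [4] and the square wave mechanism [6].

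The closest later work is by Zheng, Mishra and Hu [9], whose mechanism coincides with $A_{opt}$ up to interval endpoints. They consider piecewise constant densities whose levels differ by a factor of at most $e^\varepsilon$. Their optimality theorem is conditional on the hypothesis that three pieces suffice, which they support by numerical optimization. In their class the bounds $\rho a\le f_0\le a$ hold by definition, with $a$ the highest level. Hence (2) proves their result for worst-case absolute error on the unit interval, without the hypothesis. We make no claim about their result for squared error.

Linear programming is also the main tool for optimal mechanisms on discrete domains [5, 1]. Cormode, Kulkarni and Srivastava [1] call the discrete analogue of equal peaks *fairness*. They bound entries from below by the diagonal, as we do in Theorem 4.4(a).

The integral estimate in (2) and Lemma 4.2 is classical: subtract a constant from the integrand, and use the extreme density on each side of the sign change. It is the bathtub principle [7], in the form used by DeRobertis and Hartigan [2] for lower expectations over intervals of measures. What we add is the reduction to that estimate through (1) and (3), the counterexample, and the corrected pointwise theorems.

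## 6. CONCLUSION

We gave a short proof that $A_{opt}$ minimizes the worst-case expected absolute error among monotone, $\rho$-private algorithms on $[0,1]$. The pointwise bound $l$ claimed in [8] is false in that generality, and the exact bound at $p$ is $e_\rho(p)$. The bound $l$ does hold within this class under equal peaks, truncated symmetric noise, or optimal worst-case error.

## 7. REFERENCES

[1] G. Cormode, T. Kulkarni, and D. Srivastava. Constrained differential privacy for count data. arXiv:1710.00608, 2017.

[2] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

[3] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[4] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

[5] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

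[6] Z. Li, T. Wang, M. Lopuhaä-Zwakenberg, B. Škorić, and N. Li. Estimating numerical distributions under local differential privacy. arXiv:1912.01051, 2019.

[7] E. H. Lieb and M. Loss. *Analysis*, 2nd edition, Theorem 1.14. AMS, 2001.

[8] V. Rastogi, D. Suciu, and E. Welbourne. Access control over uncertain data. *PVLDB*, 1(1):821–832, 2008.

[9] Y. Zheng, S. Mishra, and Y. Hu. Optimal piecewise-based mechanism for collecting bounded numerical data under local differential privacy. arXiv:2505.15483, 2025.
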